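\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\newcommand{\Ppoly}{\mathsf{P/poly}}
\newcommand{\poly}{\mathrm{poly}}

\title{A Statistical--Computational Gap for Logistic Regression\\ in the Non-interactive Local Model of Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
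\maketitle

\begin{abstract}
In this paper, we ask whether the server of a non-interactive Local Differential Privacy (LDP) protocol for a convex loss can always be made efficient at a moderate cost in players. We show that it cannot, unless $\NP\subseteq\Ppoly$. The problem is well-specified sparse logistic regression, on records drawn from an Ising model with $p$ features, degree $d$ and bounded weights. In one round, $\tilde O(p^4)$ players suffice for every fixed $d$. With a constant number of rounds, $\tilde O(p)$ players and polynomial time suffice. In one round with an efficient server, the number of players needed is $p^{\Theta(d)}$. The lower bound covers all local randomizers, however expensive to compute, and all predictors that the server can write down as circuits. Consequently, an efficient server can match the statistical sample complexity up to a fixed polynomial if and only if $\NP\subseteq\Ppoly$. The proof maps a Boolean formula to an Ising model in which one edge is present exactly when the formula is satisfiable, although the low-order marginals can be computed without solving the formula. Finally, we show that marginals of order $\Theta(d)$ are necessary and sufficient for recovering the graph of an Ising model in polynomial time, whereas marginals of order two determine it.
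\end{abstract}

\noindent\textbf{Keywords:} Local Differential Privacy, Convex Learning, Round Complexity, Computational Hardness, Graphical Models

\section{Introduction}

In the local model of differential privacy, every player randomizes her own record before a server sees it. A protocol is non-interactive when all players speak once and at the same time. Such protocols are the easiest to deploy, and Smith, Thakurta and Upadhyay (2017) asked which convex learning problems they can solve.

Wang, Gaboardi, Smith and Xu (2020) pointed out that this question has a computational side. Their server builds a noisy polynomial approximation of the risk, and this polynomial need not be convex even though the loss is. They restored efficiency for smooth convex losses by using the algorithm of Risteski and Li (2016) for approximately convex functions, at the price of a factor $O(p^4)$ in the number of players.

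Their result suggests that convexity takes care of computation, so that information is the only real obstacle in one round. The lower bounds that we know for the model agree with this view, since they are all information-theoretic. We test the view on a standard problem.

\paragraph{Problem setting.}
A record is $z=(x,y)\in\{\pm1\}^p\times\{\pm1\}$, with features $x$ and label $y$. The records of the $n$ players are drawn independently from an unknown \emph{Ising model}
\[
P_\theta(z)\propto\exp\Big(\sum_{i<j}\theta_{ij}z_iz_j+\sum_i\theta_iz_i\Big).
\]
The coordinates are called spins, the $\theta_{ij}=\theta_{ji}$ couplings, and the $\theta_i$ fields. The graph of the model joins $i$ and $j$ when $\theta_{ij}\ne0$. For $\lambda\ge1$, let $\I(p,d,\lambda)$ be the class of models with maximum degree at most $d$ and \emph{width} $\max_i(|\theta_i|+\sum_j|\theta_{ij}|)$ at most $\lambda$.

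The logistic risk and the excess risk of a predictor $f:\{\pm1\}^p\to\mathbb R$ are
\[
L_P(f)=\E_P\log(1+e^{-2yf(x)}),\qquad \Err_P(f)=L_P(f)-\min_{f'}L_P(f').
\]
For $P\in\I(p,d,\lambda)$, the minimum is attained by $f_w(x)=w_0+\sum_jw_jx_j$, where $w$ lists the field and the couplings of the label. So the task is to minimize a convex generalized linear loss over $\mathcal C=\{w:\|w\|_1\le\lambda\}$. A protocol \emph{learns $\I(p,d,\lambda)$ with error $\alpha$} if, for every $P$ in the class, its output satisfies $\Err_P(f)\le\alpha$ with probability at least $2/3$.

This problem is computationally easy without privacy, and also with privacy and interaction. It is statistically easy in one round. It is therefore a test case for the following question.

\begin{quote}\em
If a convex learning problem can be solved in one round with polynomially many players, can it be solved in one round with comparably many players and an efficient server?
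\end{quote}

\paragraph{Our Contributions:}
\begin{enumerate}
\item Our main result is a negative answer (Theorem~\ref{thm:main}). For every $d\ge60$ there are constants $\lambda$ and $\alpha$ for which learning $\I(p,d,\lambda)$ in one round with $p^{d/100}$ players is NP-hard. The protocol may use any randomizers and output any circuit as its predictor. The hardness holds even for computationally unbounded players, so it lies with the server.
\item We complement this with three simple protocols (Section~\ref{sec:upper}). They show that the exponent $\Theta(d)$ is tight, and that it drops to an absolute constant if either the time bound or the restriction to one round is lifted. They also show that our complexity assumption is necessary (Corollary~\ref{cor:iff}).
\item We show that the gap exceeds every polynomial even when the target error is an absolute constant (Theorem~\ref{thm:absolute}).
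\item Finally, we apply the construction to $k$-way marginals and other summary statistics (Theorem~\ref{thm:marginals}). Bresler, Gamarnik and Shah (2014) and Montanari (2015) showed that estimating a graphical model from its \emph{sufficient} statistics is hard. We show that the hardness persists for every non-adaptive choice of bounded statistics, until their number or their precision reaches $p^{\Omega(d)}$.
\end{enumerate}

Table~\ref{tab} summarizes the bounds.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Rounds & Server & Players & Reference\\\hline
$O(\lambda^2/\alpha)$ & polynomial time & $\tilde O(p)$ & Theorem~\ref{thm:efficient}\\
1 & unrestricted & $\tilde O(p^4)$ & Theorem~\ref{thm:stat}\\
1 & polynomial time & $\tilde O(p^d)$ & Theorem~\ref{thm:efficient}\\
1 & polynomial size & more than $p^{d/100}$, unless $\NP\subseteq\Ppoly$ & Theorem~\ref{thm:main}\\\hline
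\end{tabular}
\caption{Logistic regression on $\I(p,d,\lambda)$. Factors that depend only on $d,\lambda,\alpha,\epsilon$ are omitted. The last row holds for suitable constants $\lambda(d)$ and $\alpha(d)$.}\label{tab}
\end{table}

\section{Related Work}

Kasiviswanathan et al.\ (2011) related non-interactive LDP to non-adaptive statistical queries. Protocols for convex losses were given by Smith et al.\ (2017), Zheng, Mou and Wang (2017), Wang et al.\ (2020) and Dufraiche et al.\ (2026). Daniely and Feldman (2019) and Dagan and Feldman (2020) proved exponential lower bounds for linear models. Edmonds, Nikolov and Ullman (2020) and Edmonds, Nikolov and Pitassi (2022) characterized the sample complexity of query release and agnostic learning. These lower bounds apply to unbounded servers, so they cannot exceed $\tilde O(p^4)$ on our problem.

Computational hardness in differential privacy is known for synthetic data (Dwork et al., 2009; Ullman and Vadhan, 2011) and for coresets (Ghazi et al., 2026). Chen et al.\ (2026) give low-degree evidence of hardness for private Bayesian estimation. Those tasks remain hard for a trusted curator. Feldman and Kanade (2012) separate query complexity from running time for statistical query learning of specially built classes. In our setting the problem is convex, and the hardness disappears with a constant number of rounds.

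Ising models of bounded width can be learned efficiently from samples (Bresler, 2015; Klivans and Meka, 2017), in particular by logistic regression (Wu, Sanghavi and Dimakis, 2019). This remains true under central privacy (Zhang et al., 2020).

The works closest to ours are those of Bresler et al.\ (2014) and Montanari (2015). They show that computing the parameters from the means of the sufficient statistics is NP-hard. They fix the statistics in advance, and their instances become easy once small neighborhood marginals are also available. A protocol designer is free to collect such information, so their results do not give a lower bound for LDP. On the positive side, Jayakumar et al.\ (2026) show that statistics of order proportional to the width allow efficient learning.

Our proof borrows several ideas. Matching moments and then relabeling coordinates at random is used by Dagan and Feldman (2020). Bogdanov, Mossel and Vadhan (2008) encode circuits in Markov random fields. Bez\'akov\'a et al.\ (2020) prove hardness of testing by feeding a tester simulated samples. The randomized tableau in Section~\ref{sec:tableau} comes from zero-knowledge proofs (Kilian, 1988; Dwork et al., 1992), and its purpose is that of the private circuits of Ishai, Sahai and Wagner (2003). Representing a spin by the phase of a large gadget is in the spirit of Sly (2010), and we analyze our gadget by disagreement percolation (van den Berg, 1993).

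\section{Preliminaries}\label{sec:prelim}

\paragraph{Differential privacy in the local model.}
A randomizer $R$ is $\epsilon$-LDP if $\Pr[R(z)\in A]\le e^\epsilon\Pr[R(z')\in A]$ for all records $z,z'$ and events $A$. In a non-interactive $\epsilon$-LDP protocol, public coins select such randomizers $R_1,\dots,R_n$. Player $i$ sends $R_i(z_i)$, and the server computes its output from the coins and the messages. We take $\epsilon,\alpha\le1$. Lower bounds are stated for $\epsilon=1$, which covers all smaller values.

\begin{definition}
Fix $d,\lambda,\alpha,\epsilon$, and consider a family of protocols indexed by $p$. The family is \emph{efficient} if the coins, the messages and the output are computed by uniform randomized algorithms in time $\poly(p)$. It is \emph{server-efficient} if, for every value of the public coins, the server is a randomized circuit of size $\poly(p)$ acting on the messages. In the second case the players are unrestricted. The polynomials may depend on $d,\lambda,\alpha,\epsilon$. A predictor is output as a circuit with rational values.
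\end{definition}

\begin{lemma}\label{lem:avg}
The means of $m$ functions with values in $[-1,1]$ can be estimated within $\xi$, with probability $1-1/(3R)$, by a non-interactive $\epsilon$-LDP protocol with $O(m\log(2mR)/(\epsilon\xi)^2)$ players who send one bit each.
\end{lemma}

\paragraph{Fourier coefficients and relabeling.}
For $S\subseteq[p]$ and $j\in\{0,1\}$, let $\chi_{S,j}(x,y)=y^j\prod_{i\in S}x_i$. We expand a function as $\phi=\sum\hat\phi(S,j)\chi_{S,j}$. We write $\phi^{\le k}$ for the terms with $|S|\le k$, and $\phi^{>k}$ for the rest. For a signed measure $\nu$, let $\hat\nu(S,j)=\int\chi_{S,j}\,d\nu$. Let $m_k(\nu)$ be the average of $\hat\nu(S,0)^2+\hat\nu(S,1)^2$ over the sets $S$ of size $k$.

A \emph{relabeling} $g$ permutes the features, flips the signs of some of them, and leaves the label alone. Relabelings preserve $\I(p,d,\lambda)$.

\begin{lemma}\label{lem:relabel}
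For a uniformly random relabeling $g$,
\[
\E_g\Big(\int\phi\,d(g\nu)\Big)^2\le\sum_{S,j}\hat\phi(S,j)^2\,m_{|S|}(\nu).
\]
\end{lemma}

\paragraph{Results that we cite.}
Call a 3-CNF formula \emph{unambiguous} if it has at most one satisfying assignment.

\begin{lemma}[Valiant and Vazirani, 1986]\label{lem:vv}
If satisfiability of unambiguous 3-CNF formulas can be decided in bounded-error polynomial time, then $\NP=\RP$. If it can be decided by polynomial-size circuits, then $\NP\subseteq\Ppoly$.
\end{lemma}

\begin{lemma}[Barrington, 1989]\label{lem:barrington}
Let $V$ be a Boolean formula of fan-in two and depth $h$. In time $2^{O(h)}$ one can find maps $g_1,\dots,g_\ell$ from its inputs to the symmetric group $S_5$, each reading one input bit, whose product is the identity exactly on the inputs that $V$ accepts.
\end{lemma}

\begin{lemma}[Gabber and Galil, 1981]\label{lem:expander}
There is $c_0>0$ with the following property. For every square $N$, one can construct in time $\poly(N)$ a graph on $N$ vertices, of maximum degree at most $8$, in which every set $C$ of at most $N/2$ vertices has edge boundary $|\partial C|\ge c_0|C|$.
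\end{lemma}

\begin{lemma}[Chen et al., 2021]\label{lem:polymer}
There is $\zeta_0>0$ with the following property. Suppose that the connected vertex sets $C$ of an $N$-vertex graph of maximum degree at most $8$ have polynomial-time computable weights $0\le\mathrm{wt}(C)\le\zeta_0^{|C|}$. Give each vertex set a probability proportional to the product of the weights of its connected components. This law can be sampled within total variation $\eta$ in time $\poly(N,1/\eta)$.
\end{lemma}

Distances between distributions are in total variation. The \emph{Gibbs law} of a function $\En$ of spins is the law proportional to $e^{\En}$.

\section{LDP-ERM with Ising Data}\label{sec:upper}

The protocols in this section combine standard tools. They are the benchmarks for our lower bound.

\subsection{Basic Idea}

An Ising model is determined by the vector $\mu(\theta)$ of the means of all $z_i$ and $z_iz_j$. These means can be collected in one round.

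\begin{algorithm}[h]
\caption{Local Moment Matching}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} Player $i\in[n]$ holds a record; parameters $\epsilon,\lambda,\alpha$. Put $\xi=\alpha/(10\lambda(p+1))$.
\State The players run the protocol of Lemma~\ref{lem:avg}, giving an estimate $\tilde\mu$ of $\mu(\theta)$ with accuracy $\xi$.
\State The server finds $\tilde\theta$ of width at most $\lambda$ with $\|\mu(\tilde\theta)-\tilde\mu\|_\infty\le4\xi$.
\State The server outputs $f_w$, where $w$ lists the field and couplings of the label in $\tilde\theta$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:stat}
For every $d$, Algorithm~\ref{alg} learns $\I(p,d,\lambda)$ with error $\alpha$ using $O(\lambda^2p^4\log p/(\epsilon\alpha)^2)$ players. If $\NP\subseteq\Ppoly$, it is server-efficient.
\end{theorem}

\begin{proof}
With probability $2/3$ we have $\|\tilde\mu-\mu(\theta)\|_\infty\le\xi$, and then Step 3 is feasible. The excess risk is the expected divergence between the conditional laws of $y$ given $x$ under $P_\theta$ and $P_{\tilde\theta}$. By the chain rule it is at most
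\[
\KL(P_\theta\|P_{\tilde\theta})+\KL(P_{\tilde\theta}\|P_\theta)=\langle\theta-\tilde\theta,\mu(\theta)-\mu(\tilde\theta)\rangle\le2\lambda(p+1)\cdot5\xi=\alpha.
\]

For the second claim, search over a grid of inverse-polynomial spacing, so fine that rounding $\theta$ towards zero moves $\mu(\theta)$ by at most $\xi$. Approximate counting (Stockmeyer, 1983) computes $\mu(\tilde\theta)$ within $\xi$ inside the polynomial hierarchy. Accept $\tilde\theta$ if this value is within $3\xi$ of $\tilde\mu$. The rounding of $\theta$ is accepted, and every accepted point satisfies Step 3. The whole search lies in the polynomial hierarchy, which has polynomial-size circuits if $\NP$ does.
\end{proof}

\subsection{More Efficient Algorithms}

Step 3 can be avoided in two ways. One is to treat the loss as a polynomial in the record, as Wang et al.\ (2020) do. The other is to interact, for instance through the Frank--Wolfe method, which Zhang et al.\ (2020) use in the central model.

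\begin{theorem}\label{thm:efficient}
There are efficient $\epsilon$-LDP protocols that learn $\I(p,d,\lambda)$ with error $\alpha$
\begin{enumerate}
\item in one round, with $O(2^dd\lambda^2p^d\log p/(\epsilon\alpha)^2)$ players;
\item in $O(\lambda^2/\alpha)$ rounds, with $O(\lambda^4p\log(2p\lambda/\alpha)/(\epsilon^2\alpha^3))$ players, each of whom speaks once.
\end{enumerate}
\end{theorem}

Small excess risk also identifies the neighbors of the label, provided that the nonzero couplings are bounded away from zero.

\begin{lemma}\label{lem:param}
Let $P\in\I(p,d,\lambda)$ have optimal predictor $f_{w^*}$. For all $w\in\mathcal C$ and $j\in[p]$,
\[
(w_j-w_j^*)^2\le2\cosh^4(\lambda)\,\Err_P(f_w).
\]
\end{lemma}

\section{Hardness for the Server}\label{sec:lower}

\begin{theorem}\label{thm:main}
For every $d\ge60$ there are constants $\lambda\ge1$ and $\alpha>0$ with the following property. Suppose that, for all large $p$, a non-interactive $1$-LDP protocol learns $\I(p,d,\lambda)$ with error $\alpha$ using $n\le p^{d/100}$ players.
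\begin{enumerate}
\item If the protocol is efficient, then $\NP=\RP$.
\item If the protocol is server-efficient, then $\NP\subseteq\Ppoly$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:absolute}
For every $C$ there are constants $d$ and $\lambda$ such that the conclusions of Theorem~\ref{thm:main} hold with $\alpha=10^{-8}$ and $n\le p^C$.
\end{theorem}

Together with Theorem~\ref{thm:stat}, this identifies the exact complexity assumption.

\begin{corollary}\label{cor:iff}
The following are equivalent.
\begin{enumerate}
\item There is an absolute constant $C$ such that, for all fixed $d,\lambda,\alpha,\epsilon$, a server-efficient non-interactive $\epsilon$-LDP protocol learns $\I(p,d,\lambda)$ with error $\alpha$ using $O(p^C)$ players.
\item $\NP\subseteq\Ppoly$.
\end{enumerate}
\end{corollary}

\subsection{Basic Idea}

Given a formula $\psi$, we build an easily sampled distribution $Q$. Each of its records contains a secret-shared slot for a satisfying assignment, and the slot is empty. If $\psi$ is unsatisfiable, then $Q$ is essentially an Ising model with no edge between $y$ and $x_1$.

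If $\psi$ is satisfiable, records with a filled slot obey the same local constraints, so the Ising model includes them too. They shift the correlation between $y$ and $x_1$. We arrange that an edge between these two spins cancels the shift in every low-order marginal. A one-round protocol cannot tell the resulting model from $Q$. Hence a correct server that is run on $Q$ must report the edge exactly when $\psi$ is satisfiable.

\begin{proposition}\label{prop}
Fix integers $t,K\ge1$. There are constants $d,\lambda,\omega,\Delta>0$ and a polynomial $p=p(m)$ such that every unambiguous 3-CNF formula $\psi$ of large length $m$ has distributions $P,Q$ on $\{\pm1\}^p\times\{\pm1\}$ with the properties below. Put $\omega_\psi=\omega$ if $\psi$ is satisfiable, and $\omega_\psi=0$ otherwise.
\begin{itemize}
\item[(P1)] $P\in\I(p,d,\lambda)$, and its nonzero couplings have magnitude at least $\omega$. Moreover, $\E_P[y\mid x]=\tanh(H(x)+\omega_\psi x_1)$, where $H$ is a linear form in $x_2,\dots,x_p$.
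\item[(P2)] Given $\psi$, one can sample $Q$ and compute $H$, to any inverse-polynomial accuracy, in randomized polynomial time.
\item[(P3)] Under both laws, the features after the first $\sqrt p$ are uniform and independent of everything else.
\item[(P4)] $|\hat P(S,j)-\hat Q(S,j)|\le p^{-K}$ whenever $|S|\le t$.
\item[(P5)] $Q(A)\le3P(A)+p^{-K}$ for every event $A$, and $\E_Q|\tanh(H+\omega x_1)-\tanh H|\ge\Delta$.
\end{itemize}
One can require either (a) $d=24t+3$, or (b) $\Delta=1/400$.
\end{proposition}

We first deduce the two theorems. The construction occupies Sections~\ref{sec:edge}--\ref{sec:degree}.

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:absolute}]
For Theorem~\ref{thm:main}, use option (a) with $t=\lfloor(d-3)/24\rfloor$, which exceeds $d/50$. For Theorem~\ref{thm:absolute}, use option (b) with $t>2C$. In both cases $n=o(p^{t/2})$. Take $K=t$ and $\alpha\le\Delta^2/200$. Under option (b) this allows $\alpha=10^{-8}$.

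\emph{The reduction.} Given $\psi$, draw a uniform relabeling $g$. Run the protocol on $n$ records from $gQ$, and let $f$ be its output. Estimate
\[
T=\E_Q|\tanh f(gx)-\tanh H(x)|
\]
from fresh samples, and declare $\psi$ satisfiable if the estimate exceeds $\Delta/2$.

\emph{The protocol cannot tell $gQ$ from $gP$.} By (P4), $m_k(P-Q)\le2p^{-2t}$ for $k\le t$. By (P3), $\hat P(S,j)$ and $\hat Q(S,j)$ vanish unless $S\subseteq[\sqrt p]$. A random $k$-set lies in $[\sqrt p]$ with probability at most $p^{-k/2}$. Lemma~\ref{lem:relabel} and Parseval's identity therefore give, for all $|\phi|\le1$ and all $k$,
\begin{equation}\label{eq:hide}
\E_g(\E_{gP}\phi-\E_{gQ}\phi)^2\le8p^{-t/2},\qquad \E_g(\E_{gQ}\phi^{>k})^2\le2p^{-k/2}.
\end{equation}

Fix the public coins and a reference record $z^\circ$. For a message $v$ of player $i$, define
\[
\phi_{i,v}(z)=\frac1e\,\frac{dR_i(z)}{dR_i(z^\circ)}(v)\in[e^{-2},1].
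\]
Bounding $\KL$ by the $\chi^2$-divergence, we get
\[
\KL\big(R_i(gP)\,\|\,R_i(gQ)\big)\le e^3\,\E_{v\sim R_i(z^\circ)}(\E_{gP}\phi_{i,v}-\E_{gQ}\phi_{i,v})^2.
\]
Sum over the players, and average over $g$ and the coins. By \eqref{eq:hide} the total is at most $8e^3np^{-t/2}=o(1)$. By Pinsker's inequality, the joint law of $(g,f)$ changes by $o(1)$ when $gQ$ is replaced by $gP$. The protocol is correct on $gP$. So in our run on $gQ$, with probability $2/3-o(1)$, we have $\Err_{gP}(f)\le\alpha$.

\emph{An accurate predictor decides $\psi$.} Suppose $\Err_{gP}(f)\le\alpha$. Pinsker's inequality for the conditional law of $y$ gives
\[
\E_P|\tanh f(gx)-\tanh(H+\omega_\psi x_1)|\le\sqrt{2\alpha}\le\Delta/10.
\]
By (P5), the same expectation under $Q$ is at most $0.3\Delta+o(1)$. If $\psi$ is unsatisfiable, this says $T\le0.3\Delta+o(1)$. If $\psi$ is satisfiable, the second part of (P5) gives $T\ge0.7\Delta-o(1)$. So the reduction is correct with probability $2/3-o(1)$. For an efficient protocol it runs in polynomial time by (P2), and Lemma~\ref{lem:vv} gives $\NP=\RP$.

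\emph{Unrestricted players.} We generate the messages by rejection sampling, as Kasiviswanathan et al.\ (2011) do. For each player, draw $B=\lceil3\ln(pn)\rceil$ candidates $v$ from $R_i(z^\circ)$. Accept each with probability $\E_{gQ}\phi_{i,v}$, and use the first accepted one. The acceptance rate is $1/e$, and an accepted candidate has law $R_i(gQ)$. The probability that some player has no accepted candidate is at most $1/p$.

Let $k=2t+4$. Replace each acceptance probability by an estimate of $\E_{gQ}\phi_{i,v}^{\le k}$ with mean absolute error at most $p^{-k/4}$, clipped to $[0,1]$. The candidates are independent of $g$. By \eqref{eq:hide}, the probability that any decision changes is $O(nBp^{-k/4})=o(1)$.

Now give the reduction the following random advice: the server's circuit for a random value of the coins, the candidates, and the coefficients of every $\phi_{i,v}^{\le k}$ to polynomially many bits. The advice has polynomial length, and its law depends only on $m$. With it, the estimates can be obtained in polynomial time by sampling $Q$, because $|\phi_{i,v}^{\le k}|\le2(p+1)^k$. Take the majority of polynomially many independent runs. By a union bound, one choice of all advice and coins is then correct for every unambiguous formula of length $m$. Lemma~\ref{lem:vv} gives $\NP\subseteq\Ppoly$.
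\end{proof}

\subsection{Hiding an Edge}\label{sec:edge}

From now on we write $y'$ for $x_1$, and we put $\kappa=(\ln2)/4$. Join each of $y$ and $y'$, with coupling $\kappa$, to spins $u_1,\dots,u_D$, where $D$ is even. With $k=\frac12\sum_iu_i$ and $a=\frac12(y+y')\in\{-1,0,1\}$, these couplings contribute the weight $2^{ak}$.

An edge between $y$ and $y'$ changes the weight of $a=0$ relative to $a=\pm1$. The next lemma shows that reweighting $k$ can have the same effect on all low-order moments.

\begin{lemma}\label{lem:edge}
For every even $\tau\ge2$ there are an even $D$, a rational $\gamma\in(0,\frac12]$, and maps $F_0,G:\{-D/2,\dots,D/2\}\to\mathbb Q$ with $\gamma|G|\le F_0$ and $F_0(0)>0$, such that every polynomial $q$ of degree at most $\tau$ satisfies
\begin{equation}\label{eq:jets}
\sum_kG(k)q(k)2^{k}=\sum_kG(k)q(k)2^{-k}=0,\qquad\sum_kG(k)q(k)=\sum_kF_0(k)q(k).
\end{equation}
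Let $\pi_0=F_0(0)/\sum_kF_0(k)2^{|k|}$. One can require either (a) $D=3\tau+2$, or (b) $\gamma=\frac12$ and $\pi_0\ge\frac1{11}$.
\end{lemma}

\begin{proof}
(a) Take $F_0\equiv1$. The conditions \eqref{eq:jets} prescribe the derivatives of orders $0,\dots,\tau$ of $\sum_kG(k)X^k$ at the points $X=2,\frac12,1$. After multiplication by $X^{D/2}$, this is a Hermite interpolation problem with $3(\tau+1)=D+1$ rational conditions on a polynomial of degree at most $D$. It has a rational solution. Choose $\gamma$ small.

(b) For $0\le j\le\tau$, let $c_j=\prod_{0\le i\le\tau,\,i\ne j}4^i/(4^i-4^j)$. Lagrange interpolation gives $q(0)=\sum_jc_jq(4^j)$. Also $0<|c_j|\le\frac32\,3^{-j}$, so $\sum_j|c_j|\le\frac94$. For an integer $L>\tau$, let $D=2L4^\tau$ and
\[
F_0(k)=4^{-k}\quad(0\le k\le\tau),\qquad F_0(\pm L4^j)=2|c_j|\,2^{-L4^j},
\]
with $F_0=0$ elsewhere. Then $\sum_kF_0(k)2^{|k|}\le11$.

We look for $G$ with the same support, and write $G(aL4^j)=G_{a,j}2^{-L4^j}$ for $a=\pm1$. For $0\le i\le\tau$, use $q(k)=(k/L)^i$ in the first two equations of \eqref{eq:jets}, and $q(k)=k^i$ in the third. This is a square rational system in the unknowns $G(0),\dots,G(\tau)$ and $G_{a,j}$. As $L\to\infty$, it converges to
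\[
\sum_{k=0}^\tau G(k)k^i=\sum_{k=0}^\tau4^{-k}k^i,\qquad
\sum_jG_{a,j}(a4^j)^i=-\mathbf 1[i=0]\sum_{k=0}^\tau G(k)2^{ak}.
\]
The limit is block triangular with Vandermonde blocks, so it is invertible. Its solution is $G(k)=4^{-k}$ and $G_{a,j}=-c_j\sum_{k=0}^\tau4^{-k}2^{ak}$, for which $|G_{a,j}|\le2|c_j|$. For large $L$ the actual solution therefore satisfies $|G|\le2F_0$.
\end{proof}

We set $F_1=F_0+\gamma G\ge0$ and $\omega=\frac12\ln(1+\gamma/2)$. Always $\omega<\kappa<\frac14$, and $\omega>0.11$ under option (b).

\subsection{Hiding a Satisfying Assignment}\label{sec:tableau}

We next build a model with large degrees and couplings. Its spins are $s\in\{\pm1\}^M$, $y$ and $y'$, where $u=(s_1,\dots,s_D)$. Its log-weight has the form
\begin{equation}\label{eq:energy}
\En(s,y,y')=\kappa\Big(\sum_{i<j}J_{ij}s_is_j+\sum_iJ_is_i+(y+y')\sum_{i\le D}s_i\Big),\qquad J_{ij},J_i\in\mathbb Z.
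\end{equation}
The \emph{size} of $\En$ is $M+2D+\sum|J_{ij}|+\sum|J_i|$.

\begin{lemma}\label{lem:tableau}
Fix $\tau$ and the objects of Lemma~\ref{lem:edge}. From an unambiguous $\psi$ of length $m$, one can compute in polynomial time a function $\En$ of the form \eqref{eq:energy}, of size $\poly(m)$, for which there are laws $P^\circ,Q^\circ$ with these properties.
\begin{enumerate}
\item The Gibbs law of $\En+\omega_\psi yy'$ is within $O(2^{-m})$ of $P^\circ$.
\item $Q^\circ$ can be sampled in polynomial time to any inverse-polynomial accuracy. Also $Q^\circ\le3P^\circ$ and $Q^\circ(\sum_iu_i=0)\ge\pi_0$.
\item Any at most $\tau/4$ of the spins $s_i$, together with $y$ and $y'$, have the same joint law under $P^\circ$ and $Q^\circ$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: secret sharing.} Choose a constant $R$ such that $N_b(u)=R\,F_b(k)/\binom D{D/2+k}$ is an integer for all $u$ and for $b\in\{0,1\}$. Consider a flag $b$, an assignment $\mathsf w$ to the variables of $\psi$, and a counter $\mathsf r$ with a large enough constant number of bits. Split each bit of $(b,\mathsf w,\mathsf r)$ into $\tau+1$ shares whose XOR is that bit.

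Let $\mathsf z$ consist of $u$ and all the shares. Call $\mathsf z$ \emph{valid} if $0\le\mathsf r<N_b(u)$ and
\[
\text{either }\ b=0\text{ and }\mathsf w=0,\qquad\text{or }\ b=1\text{ and }\mathsf w\text{ satisfies }\psi.
\]
Define two laws on triples $(\mathsf z,y,y')$ with $\mathsf z$ valid:
\[
P^\circ\propto2^{ak}e^{\omega_\psi(yy'-1)},\qquad Q^\circ\propto2^{ak}\,\mathbf 1[b=0].
\]
Under $Q^\circ$, the triple $(k,y,y')$ has weight $F_0(k)2^{ak}$. Hence $Q^\circ(k=0)\ge\pi_0$. If $\psi$ is unsatisfiable, the two laws coincide.

Suppose that $\psi$ has one satisfying assignment. On the same scale, the weight of $(k,y,y')$ under $P^\circ$ is
\[
(2F_0+\gamma G)(k)\,2^{ak}\,(1+\gamma/2)^{-\mathbf 1[a=0]}.
\]
Fix $y,y'$, and sum this weight against a polynomial $q(k)$ of degree at most $\tau$. By \eqref{eq:jets}, the result is $2\sum_kF_0(k)q(k)2^{ak}$. Taking $q=1$ shows that the normalizer of $P^\circ$ is twice that of $Q^\circ$. Thus $Q^\circ\le(2+\gamma)P^\circ\le3P^\circ$.

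Given $(k,y,y')$, the vector $u$ is uniform on its level. So the probability of a pattern on at most $\tau$ of its coordinates is a polynomial in $k$ of degree at most $\tau$. Any $\tau$ shares are uniform and independent of $(u,y,y')$. We conclude that
\begin{equation}\label{eq:same}
\text{any $\tau$ bits of $\mathsf z$, together with $y$ and $y'$, have the same law under $P^\circ$ and $Q^\circ$.}
\end{equation}

\emph{Step 2: a tableau that certifies validity.} Validity is a conjunction of $O(m)$ conditions on $O(1)$ bits each. Lemma~\ref{lem:barrington} gives maps $g_1,\dots,g_\ell$, with $\ell=\poly(m)$, such that $g_1(\mathsf z)\cdots g_\ell(\mathsf z)=1$ exactly when $\mathsf z$ is valid. Pad with identities so that $\ell\ge m$.

Take the cylindrical grid with vertex set $\mathbb Z_\ell\times\{0,\dots,\tau+1\}$. Label its oriented edges by elements of $S_5$, where reversing an edge inverts its label. Impose three kinds of constraints:
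\begin{itemize}
\item the bottom edge from $(j-1,0)$ to $(j,0)$ has label $g_j(\mathsf z)$;
\item every edge of the top row has label $1$;
\item the labels around every square multiply to $1$.
\end{itemize}
Starting from the top and moving down one row at a time, we see that the last two kinds of constraints hold exactly when each edge $(v,v')$ has label $\rho(v)^{-1}\rho(v')$. Here $\rho$ is a unique map from the vertices to $S_5$ that equals $1$ on the top row. The first kind then requires $\rho(j,0)=\rho(j-1,0)g_j(\mathsf z)$ all around the cylinder.

So an invalid $\mathsf z$ has no labeling, and every valid $\mathsf z$ has exactly $120^{\ell\tau+1}$ labelings. Extend $P^\circ$ and $Q^\circ$ by a uniformly random labeling. In such a labeling, the values of $\rho$ on rows $1,\dots,\tau$ are uniform, and independent of each other and of the bottom row.

\emph{Step 3: the tableau reveals few bits.} Let $A$ be a set of at most $\tau$ edges. Form $A'$ by adding to $A$ the bottom edge below each horizontal edge of $A$. Then $A'$ contains at most $|A|$ bottom edges. We claim that, given $\mathsf z$, the law of the labels on $A'$ depends only on the labels of these bottom edges.

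Condition on the bottom row of $\rho$. Different connected components of $A'$ then have independent labels. A component that avoids the bottom row has a law that does not depend on $\mathsf z$.

Consider a component that contains a bottom vertex $v_0$. It does not reach the top, since that would take $\tau+1$ vertical edges. Multiply all its $\rho$-values on the left by $\rho(v_0)^{-1}$. The labels do not change, and the values above the bottom row remain independent and uniform. For any other bottom vertex $v$ of the component, a path from $v_0$ to $v$ projects to a walk along bottom edges of $A'$. So $\rho(v_0)^{-1}\rho(v)$ is determined by the labels of those edges. This proves the claim.

Call an edge label or a bit of $\mathsf z$ a \emph{cell}. Each bottom label reads one bit of $\mathsf z$. By the claim and \eqref{eq:same}, any $\tau$ cells, together with $y$ and $y'$, have the same law under $P^\circ$ and $Q^\circ$.

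\emph{Step 4: pairwise interactions.} Encode each label by seven bits. Each constraint involves at most four cells, and hence a string $\beta$ of at most $28$ bits. For every pattern $\pi$ allowed by the constraint, add a bit $c_\pi\in\{0,1\}$, and form the penalty
\[
\Big(1-\sum_\pi c_\pi\Big)^2+\sum_\pi c_\pi\,\mathrm{dist}_{\mathrm{Hamming}}(\beta,\pi).
\]
This is a quadratic polynomial with integer coefficients and nonnegative values. It vanishes exactly when $\beta$ is allowed and $c$ is the indicator vector of $\beta$. Extend both laws by these indicators. Every bit is now a function of at most four cells, which gives property 3.

Let $s\in\{\pm1\}^M$ list all the bits other than $y,y'$, and let $\Phi(s)$ be the total penalty. Then $4\Phi$ has integer coefficients in $s$, and $M\ge m$. Put
\[
\En=-8\kappa M\,\Phi(s)+\kappa(y+y')\sum_{i\le D}s_i.
\]
The Gibbs law of $\En+\omega_\psi yy'$, conditioned on $\Phi=0$, is $P^\circ$. Some configuration has $\Phi=0$ and weight $\Omega(1)$, while those with $\Phi\ge1$ have total weight $O(2^M2^{-2M})$. This gives property 1.

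Finally, to sample $Q^\circ$, draw $(u,y,y',\mathsf r)$ from a law of constant size, and set $b=0$ and $\mathsf w=0$. Then draw the shares and $\rho$, and compute the remaining bits.
\end{proof}

\subsection{Extension to Bounded Degree and Bounded Width}\label{sec:degree}

It remains to remove the large degrees and couplings. We must do so with an error far below $1/p$, and without exposing high-order information. We replace each spin $s_i$ by a ferromagnet on an expander, whose majority plays the role of $s_i$.

\begin{lemma}\label{lem:degree}
Fix $D$ and $K'$. There is a constant $\beta\ge1$ such that the following holds for all large $W$ and every $\En$ of the form \eqref{eq:energy} with size at most $W$. There are a quadratic function $\En'(\sigma,y,y')$ of at most $W^9$ spins, and a random map $\mathsf T:(s,y,y')\mapsto(\sigma,y,y')$, with these properties.
\begin{enumerate}
\item In $\En'$, the spins $y$ and $y'$ have degree $D$, have no field, and are not adjacent. All other degrees are at most $9$. Nonzero couplings have magnitude in $[\kappa,\beta]$, and fields have magnitude at most $1$.
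\item For every real $\omega'$, the Gibbs law of $\En'+\omega'yy'$ is within $W^{-K'}$ of the image under $\mathsf T$ of the Gibbs law of $\En+\omega'yy'$.
\item For every set $A$ of coordinates of $\sigma$, the quantity $\E_{\mathsf T}[\prod_{v\in A}\sigma_v\mid s,y,y']$ is uniformly within $W^{-K'}$ of a function of $y$, $y'$ and at most $2|A|$ of the $s_i$.
\item One can sample $\mathsf T$ and compute $\En'$, to any inverse-polynomial accuracy, in randomized time $\poly(W)$.
\item Let $H(\sigma)$ be the coefficient of $y$ in $\En'$. On every input of $\mathsf T$, with probability at least $\frac12$, we have $|H(\sigma)-\kappa\sum_{i\le D}s_i|\le\frac14$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the gadget.} Let $r=\lceil\log_2W\rceil$. Take the graph of Lemma~\ref{lem:expander}, where $N$ is the least odd square with $N\ge W8^{2r+1}$. Then $N=O(W^7)$. Greedily choose $W$ \emph{terminals} at pairwise distances greater than $2r$.

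Let $h$ be a vector of fields supported on the terminals, with $|h_v|\le1$. Give a configuration $\sigma$ of the gadget the weight $\exp(\beta\sum_{v\sim v'}\sigma_v\sigma_{v'}+\langle h,\sigma\rangle)$. For a sign $s$, put $U=\{v:\sigma_v=-s\}$. Let $\mu_{s,h}$ be the law with these weights on the configurations in which every connected component of $U$ has fewer than $N/2$ vertices. Let $Z_s(h)$ be its normalizer.

Under $\mu_{s,h}$, the probability of $U$ is proportional to the product, over its components $C$, of
\[
\mathrm{wt}(C)=\exp\Big(-2\beta|\partial C|-2s\sum_{v\in C}h_v\Big)\le\zeta^{|C|},\qquad\zeta=e^{2-2\beta c_0}.
\]
Put $q=512\zeta$, and take $\beta$ so large that $q\le2^{-K'-8}$ and $\zeta\le\zeta_0$. We claim that every vertex set $A$ satisfies
\begin{equation}\label{eq:peierls}
\mu_{s,h}(A\subseteq U)\le q^{|A|}.
\end{equation}
Assume $A\neq\emptyset$ and $A\subseteq U$, and consider the union of the components of $U$ that meet $A$. It equals a given set $B$ with probability at most $\zeta^{|B|}$, because deleting $B$ from $U$ is an injection into the support. There are at most $256^j$ possible sets $B$ of size $j$: explore $B$ starting from $A$, and record which neighbors of each explored vertex belong to $B$. Summing over $j\ge|A|$ proves \eqref{eq:peierls}.

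Put $\eta=2W^{-K'-4}$. By \eqref{eq:peierls},
\begin{equation}\label{eq:majority}
\mu_{s,h}(\text{the majority of $\sigma$ is not $s$})\le2^Nq^{N/2}\le\eta.
\end{equation}
Every configuration with majority $s$ lies in the support of $\mu_{s,h}$.

\emph{Step 2: decay of correlations.} Write $\sigma_A=\prod_{v\in A}\sigma_v$. We claim that, under $\mu_{s,h}$,
\begin{equation}\label{eq:cov}
|\Cov(\sigma_A,\sigma_v)|\le\eta\quad\text{whenever }\mathrm{dist}(v,A)>r.
\end{equation}
For independent copies $\sigma,\sigma'$, the covariance equals $\frac12\E(\sigma_A-\sigma'_A)(\sigma_v-\sigma'_v)$. The integrand vanishes unless $v\in U\cup U'$. In that case let $C$ be the component of $v$ in $U\cup U'$.

Exchanging $\sigma$ and $\sigma'$ on $C$ exchanges whole components of $U$ and $U'$. It therefore preserves the joint law, and it also preserves $C$. If $C$ misses $A$, the exchange negates the integrand, so this event contributes zero. If $C$ meets $A$, then $U\cup U'$ contains a path of $r+1$ vertices that starts at $v$. By \eqref{eq:peierls}, this has probability at most $8^r(2q)^{r+1}\le(16q)^r\le\eta/2$. This proves \eqref{eq:cov}.

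The mixed second derivatives of $\log Z_s(h)$ are covariances of distinct terminals. Turning on the fields one at a time and using \eqref{eq:cov}, we get
\begin{equation}\label{eq:factor}
Z_s(h)=e^{O(W^2\eta)}\,Z_+(0)\prod_v\cosh(h_v)\,(1+s\,\bar\sigma_v\tanh h_v),
\end{equation}
where $\bar\sigma_v=\E_{\mu_{+,0}}\sigma_v\ge1-2q$. Here we used the symmetry between the two signs at $h=0$.

\emph{Step 3: wiring.} Define $\kappa_2\in(\kappa,\frac12)$ by $\cosh(2\kappa_2)=e^{2\kappa}$. Replace each term $\kappa J_{ij}s_is_j$ of $\En$ by $|J_{ij}|$ new \emph{connector} spins $c$, each carrying the term $\kappa_2c\,(s_i+\mathrm{sign}(J_{ij})s_j)$. Summing out the connectors recovers the original law exactly. Given $(s,y,y')$, the connectors are independent, and the law of each depends only on its two endpoints.

The log-weight now has the form
\[
\sum_is_i\sum_{v\in T_i}\kappa_vb_v,\qquad|T_i|\le W,\quad\kappa_v\in\{\kappa,\kappa_2\}.
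\]
Each $b_v$ is, up to sign, a connector, $y$, $y'$ or the constant $1$. For each $i$, take a copy of the gadget and identify $T_i$ with some of its terminals. Define $\kappa'_v\in[\kappa_v,1]$ by $\bar\sigma_v\tanh\kappa'_v=\tanh\kappa_v$, and put
\[
\En'=\sum_i\Big(\beta\sum_{v\sim v'\text{ in copy }i}\sigma_v\sigma_{v'}+\sum_{v\in T_i}\kappa'_vb_v\sigma_v\Big).
\]
From here on, $\sigma$ lists all gadget spins and all connectors. There are $O(W^8)$ of them, and property 1 holds. The map $\mathsf T$ first draws the connectors given $s$. It then draws the copies independently, copy $i$ from $\mu_{s_i,h}$ with $h_v=\kappa_v'b_v$ for $v\in T_i$.

\emph{Step 4: the remaining properties.} With these fields, the factor of terminal $v$ in \eqref{eq:factor} is $\cosh(\kappa'_v)(1+s_ib_v\tanh\kappa_v)$. This is a constant multiple of $e^{\kappa_vb_vs_i}$.

Consider the Gibbs law of $\En'+\omega'yy'$. By \eqref{eq:majority} and \eqref{eq:factor}, the joint law of the majorities, the connectors, $y$ and $y'$ matches the connector model of Step 3 up to a factor $e^{O(W^3\eta)}$. Given these variables, the copies are independent, and copy $i$ is within $\eta$ of $\mu_{s_i,h}$ by \eqref{eq:majority}. This gives property 2.

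For property 3, first condition on the connectors. In each copy, set to zero the fields at terminals that are farther than $r$ from $A$. By \eqref{eq:cov}, this changes the conditional mean of $\sigma_A$ by at most $W^2\eta$. Each gadget vertex is within distance $r$ of at most one terminal. So, apart from $y$ and $y'$, a gadget vertex of $A$ now involves only its own $s_i$ and at most one connector, which is incident to $s_i$. A connector in $A$ involves only itself. Averaging over the connectors leaves at most $2|A|$ of the spins $s_i$.

Property 4 follows from Lemma~\ref{lem:polymer}, with weight zero for sets of more than $N/2$ vertices. The numbers $\bar\sigma_v$ are estimated by sampling.

For property 5, note that $H=\sum\kappa_v'\sigma_v$, summed over the $D$ terminals adjacent to $y$. By \eqref{eq:peierls}, each of them equals its own $s_i$ except with probability $q$. Also $\kappa'_v\to\kappa$ as $q\to0$. So it suffices to take $\beta$ large in terms of $D$.
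\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Apply Lemmas~\ref{lem:edge} and~\ref{lem:tableau} with $\tau=8t$. Let $W=W(m)$ be a fixed polynomial bound on the size of $\En$. Apply Lemma~\ref{lem:degree} with $K'=18K+1$, and put $p=W^{18}$. Let $P$ be the Gibbs law of $\En'+\omega_\psi yy'$, and let $Q=\mathsf TQ^\circ$. Set $x_1=y'$, and pad both laws with independent uniform spins up to $p$ features.

Properties (P1)--(P3) hold with $d=D+1$ and $\lambda=d\beta+1$. Under option (a), $d=24t+3$.

The law $P$ is within $2W^{-K'}$ of the padded $\mathsf TP^\circ$. Combine property 3 of Lemma~\ref{lem:degree} with property 3 of Lemma~\ref{lem:tableau}, noting that $2t=\tau/4$. They show that the Fourier coefficients of $\mathsf TP^\circ$ and $\mathsf TQ^\circ$ with $|S|\le t$ differ by at most $2W^{-K'}$. Since $6W^{-K'}\le p^{-K}$, we obtain (P4). The first part of (P5) follows from $Q^\circ\le3P^\circ$.

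Finally, $Q(|H|\le\frac14)\ge\pi_0/2$ by property 5 of Lemma~\ref{lem:degree}. On this event $|\tanh(H\pm\omega)-\tanh H|\ge\omega/2$. So any $\Delta\le\omega\pi_0/4$ works. Under option (b), $\omega\pi_0/4\ge1/400$.
\end{proof}

\begin{remark}
The hard distributions do not require nature to solve an NP-hard problem. If the satisfying assignment is hardwired, a polynomial-size circuit samples $P^\circ$, and hence samples $P$ within $p^{-K}$. The assignment appears in a constant fraction of the records. The players cannot usefully report it, because they do not know the relabeling.
\end{remark}

\section{Learning from $k$-way Marginals and Other Statistics}\label{sec:marginals}

A common approach to private data analysis is to release low-order marginals, for instance by the protocol of Wang et al.\ (2020), and then fit a graphical model to them. Our construction shows how large the order must be.

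Let $\I_\omega(p,d,\lambda)$ be the subclass in which every nonzero coupling has magnitude at least $\omega$. Apply Lemma~\ref{lem:param} with each spin in turn as the label. By the proof of Theorem~\ref{thm:stat}, the $2$-way marginals with error $c/p$ determine the graph. By the proof of Theorem~\ref{thm:efficient}, the $(d+1)$-way marginals with error $c$ give the graph in polynomial time. Here $c=c(d,\lambda,\omega)>0$.

\begin{theorem}\label{thm:marginals}
\begin{enumerate}
\item For all $k,K\ge1$ there are $\lambda,\omega>0$ such that the following holds unless $\NP=\RP$. No randomized polynomial-time algorithm recovers the graph of every model in $\I_\omega(p,24k+3,\lambda)$ from its $k$-way marginals, given with additive error $p^{-K}$.
\item For every $d\ge60$ there are $\lambda,\omega>0$ such that the following holds unless $\NP\subseteq\Ppoly$. For each $p$, fix any $p^{d/400}$ functions from records to $[-1,1]$. No family of polynomial-size circuits recovers the graph of every model in $\I_\omega(p,d,\lambda)$ from the means of these functions, given with additive error $p^{-d/400}$.
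\end{enumerate}
\end{theorem}

\section{Conclusions and Discussions}

We have shown that non-interactive local privacy has a computational cost that sample complexity does not capture. For logistic regression on Ising data, one round with $\tilde O(p^4)$ players determines an accurate predictor. A server that must find one efficiently needs $p^{\Theta(d)}$ players, whatever the players send. Up to the constant in the exponent, expanding the loss as a polynomial is therefore the best efficient method, although it is far from the best method statistically.

Three questions remain. First, we have not optimized the constant $1/100$, and the exact exponent is unknown. Second, the number of rounds in Theorem~\ref{thm:efficient} grows with $\lambda$ and $1/\alpha$, and we do not know whether two rounds already remove the gap. Third, our statistical upper bound uses the assumption on the data distribution. We do not know whether a natural convex loss has a similar gap on arbitrary datasets.

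\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC$^1$. \emph{JCSS}, 1989.
\item J. van den Berg. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. \emph{Comm. Math. Phys.}, 1993.
\item I. Bez\'akov\'a, A. Blanca, Z. Chen, D. \v Stefankovi\v c and E. Vigoda. Lower bounds for testing graphical models: colorings and antiferromagnetic Ising models. \emph{JMLR}, 2020.
\item A. Bogdanov, E. Mossel and S. Vadhan. The complexity of distinguishing Markov random fields. \emph{RANDOM}, 2008.
\item G. Bresler. Efficiently learning Ising models on arbitrary graphs. \emph{STOC}, 2015.
\item G. Bresler, D. Gamarnik and D. Shah. Hardness of parameter estimation in graphical models. \emph{NeurIPS}, 2014.
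\item S. Chen, J. Ding, M. Majid and W. McKelvie. Computation-utility-privacy tradeoffs in Bayesian estimation. arXiv:2603.18254, 2026.
\item Z. Chen, A. Galanis, L. A. Goldberg, W. Perkins, J. Stewart and E. Vigoda. Fast algorithms at low temperatures via Markov chains. \emph{Random Structures \& Algorithms}, 2021.
\item Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. \emph{STOC}, 2020.
\item A. Daniely and V. Feldman. Locally private learning without interaction requires separation. \emph{NeurIPS}, 2019.
\item J. Dufraiche, P. Mangold, M. Perrot and M. Tommasi. Learning with locally private examples by inverse Weierstrass private stochastic gradient descent. arXiv:2602.16436, 2026.
\item C. Dwork, U. Feige, J. Kilian, M. Naor and S. Safra. Low communication 2-prover zero-knowledge proofs for NP. \emph{CRYPTO}, 1992.
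\item C. Dwork, M. Naor, O. Reingold, G. Rothblum and S. Vadhan. On the complexity of differentially private data release. \emph{STOC}, 2009.
\item A. Edmonds, A. Nikolov and T. Pitassi. Learning versus refutation in noninteractive local differential privacy. arXiv:2210.15439, 2022.
\item A. Edmonds, A. Nikolov and J. Ullman. The power of factorization mechanisms in local and central differential privacy. \emph{STOC}, 2020.
\item V. Feldman and V. Kanade. Computational bounds on statistical query learning. \emph{COLT}, 2012.
\item O. Gabber and Z. Galil. Explicit constructions of linear-sized superconcentrators. \emph{JCSS}, 1981.
\item B. Ghazi, C. Guzm\'an, P. Kamath, A. Knop, R. Kumar and P. Manurangsi. Computational hardness of private coreset. arXiv:2602.17488, 2026.
\item Y. Ishai, A. Sahai and D. Wagner. Private circuits: securing hardware against probing attacks. \emph{CRYPTO}, 2003.
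\item A. Jayakumar, S. Shukla, M. Vuffray, A. Lokhov and S. Misra. Computationally sufficient statistics for Ising models. Preprint, 2026.
\item S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova and A. Smith. What can we learn privately? \emph{SIAM J. Comput.}, 2011.
\item J. Kilian. Founding cryptography on oblivious transfer. \emph{STOC}, 1988.
\item A. Klivans and R. Meka. Learning graphical models using multiplicative weights. \emph{FOCS}, 2017.
\item A. Montanari. Computational implications of reducing data to sufficient statistics. \emph{Electron. J. Stat.}, 2015.
\item A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. \emph{NeurIPS}, 2016.
\item A. Sly. Computational transition at the uniqueness threshold. \emph{FOCS}, 2010.
\item A. Smith, A. Thakurta and J. Upadhyay. Is interaction necessary for distributed private learning? \emph{IEEE S\&P}, 2017.
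\item L. Stockmeyer. The complexity of approximate counting. \emph{STOC}, 1983.
\item J. Ullman and S. Vadhan. PCPs and the hardness of generating private synthetic data. \emph{TCC}, 2011.
\item L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theoret. Comput. Sci.}, 1986.
\item D. Wang, M. Gaboardi, A. Smith and J. Xu. Empirical risk minimization in the non-interactive local model of differential privacy. \emph{JMLR} 21, 2020.
\item S. Wu, S. Sanghavi and A. Dimakis. Sparse logistic regression learns all discrete pairwise graphical models. \emph{NeurIPS}, 2019.
\item H. Zhang, G. Kamath, J. Kulkarni and Z. S. Wu. Privately learning Markov random fields. \emph{ICML}, 2020.
\item K. Zheng, W. Mou and L. Wang. Collect at once, use effectively: making non-interactive locally private learning possible. \emph{ICML}, 2017.
\end{list}}

\appendix
\section{Details of Omitted Proofs}

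\subsection{Proofs in Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Split the players into $m$ equal groups, one for each function $\phi$. A player with record $z$ sends a random sign with mean $\tanh(\epsilon/2)\phi(z)$, which is $\epsilon$-LDP. Divide the average of each group by $\tanh(\epsilon/2)$, and apply Hoeffding's inequality and a union bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:relabel}]
Let $g$ consist of a permutation $\pi$ followed by signs $\xi\in\{\pm1\}^p$. Then
\[
\int\phi\,d(g\nu)=\sum_S\Big(\prod_{i\in S}\xi_i\Big)\sum_j\hat\phi(S,j)\,\hat\nu(\pi^{-1}S,j).
\]
Square and average over $\xi$, which removes the cross terms between different sets $S$. Apply the Cauchy--Schwarz inequality to the sum over $j$, and then average over $\pi$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:upper}}

Both proofs use the identity $\log(1+e^{-2yf})=\log(2\cosh f)-yf$.

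\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
1. Suppose that $w\in\mathcal C$ uses at most $d$ features. Then $\log(2\cosh f_w)$ depends on at most $d$ bits and is bounded by $\lambda+1$. So the loss is a combination of $y$, the products $yx_j$, and parities of at most $d$ features. The $\ell_1$ norm of its coefficients is at most $B=2^{d/2}(\lambda+1)+\lambda$.

Estimate these $O(p^d)$ means within $\alpha/(4B)$ by Lemma~\ref{lem:avg}. This gives the risk of every such $w$ within $\alpha/4$. The risk is $2$-Lipschitz in the $\ell_1$ norm. So it suffices to minimize the estimated risk over all supports of size $d$, using an $\alpha/4$-net for each support.

2. Write $L(w)=L_P(f_w)$. The coordinates of $\nabla L(w)$ are means of functions bounded by $2$, and
\[
L(w+v)\le L(w)+\langle\nabla L(w),v\rangle+\tfrac12\|v\|_1^2.
\]
Let $R=\lceil16\lambda^2/\alpha\rceil$, $\xi=\alpha/(4\lambda)$ and $w^0=0$. In round $k=0,\dots,R-1$, use fresh players and Lemma~\ref{lem:avg} to estimate each coordinate of $\nabla L(w^k)$ within $\xi$. Let $v^k\in\mathcal C$ minimize the inner product with the estimate. Put $w^{k+1}=(1-\gamma_k)w^k+\gamma_kv^k$, where $\gamma_k=2/(k+2)$.

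With probability $2/3$ all estimates are accurate. The excess risks $e_k$ then satisfy
\[
e_{k+1}\le(1-\gamma_k)e_k+2\lambda\xi\gamma_k+2\lambda^2\gamma_k^2.
\]
By induction, $e_R\le2\lambda\xi+8\lambda^2/(R+2)\le\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:param}]
The excess risk is the expected Bregman divergence of $\log\cosh$ between $f_w$ and $f_{w^*}$. Both take values in $[-\lambda,\lambda]$, so it is at least $\E(f_w-f_{w^*})^2/(2\cosh^2\lambda)$. Given all other spins, $x_j$ has variance at least $1/\cosh^2\lambda$. Hence $\E(f_w-f_{w^*})^2\ge(w_j-w_j^*)^2/\cosh^2\lambda$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:marginals}}

\begin{proof}[Proof of Theorem~\ref{thm:marginals}]
1. Apply Proposition~\ref{prop}(a) with $t=k$ and with $K+1$ in place of $K$. Each entry of a $k$-way marginal is an average of Fourier coefficients, with signs, that have $|S|\le k$. So these entries differ by at most $p^{-K-1}$ between $P$ and $Q$. Estimate them within $p^{-K}/2$ by sampling $Q$, and give the estimates to the algorithm. With high probability they are a valid input for $P$. By (P1), the graph of $P$ contains the edge $\{y,x_1\}$ exactly when $\psi$ is satisfiable. Now apply Lemma~\ref{lem:vv}.

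2. Apply Proposition~\ref{prop}(a) with $K=t=\lfloor(d-3)/24\rfloor>d/50$. Use as advice the coefficients of $\phi^{\le t}$ for each of the given functions $\phi$. Draw a relabeling $g$, and estimate each $\E_{gQ}\phi^{\le t}$ within $p^{-d/400}/2$ by sampling. By \eqref{eq:hide},
\[
\E_g(\E_{gP}\phi-\E_{gQ}\phi^{\le t})^2\le20p^{-t/2}.
\]
By Markov's inequality and a union bound, the estimates are a valid input for $gP$ except with probability $O(p^{3d/400-t/2})+o(1)=o(1)$. The recovered graph then decides $\psi$. Amplify, fix the coins, and apply Lemma~\ref{lem:vv}.
\end{proof}

\end{document}
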